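# Efficient estimation of volume fractions and grain distributions in Boolean models with unknown grain shapes

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A stationary Boolean model in \(\mathbb R^d\) is observed in a growing cube through the sets covered by at least \(1,\dots,r\) grains. The grain distribution is only known to be concentrated on a Borel class \(\mathbb M\) of compact sets. If the diameters in \(\mathbb M\) are bounded, we determine the local asymptotic minimax risk, over total variation neighbourhoods, for the density of any bounded functional of the grains. It is the value of a quadratic extension problem, and a single estimator attains it at every parameter. No convexity, connectedness or smoothness is required.

For classes that are bounded or consist of connected sets, we then decide when the empirical volume fractions are efficient, assuming a positive volume fraction and a second moment condition. For \(r=1\) efficiency holds if and only if an explicit signed measure on unions of grains is concentrated on \(\mathbb M\). This is always true for the class of all connected sets, and never for convex grains if \(d\ge2\). For \(r\ge2\) no nonzero linear combination of the empirical volume fractions is efficient. For bounded classes and \(r\ge2\) we obtain a test with larger local power than the \(\chi^2\)-test based on them.

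*Key words:* Boolean model; frequency of coverage; volume fraction; grain distribution; asymptotic efficiency; decompounding

## 1 Preliminaries

We first fix the notation. Background material is given in Molchanov (1997) and Last & Penrose (2017). We write \(|\cdot|\) for Lebesgue measure, \(\rho(f)\) for the integral of \(f\) with respect to a signed measure \(\rho\), and \(\|\rho\|\) for the total variation norm. Cubes are compact and parallel to the axes.

Let \(\mathcal K_o\) be the family of nonempty compact sets whose lexicographically smallest point is the origin \(o\). The translate of a nonempty compact set \(L\) that belongs to \(\mathcal K_o\) is denoted by \([L]\). A Borel class \(\mathbb M\subseteq\mathcal K_o\) is called *bounded* if its members have diameter at most some \(D<\infty\), and *connected* if all its members are connected.

A *parameter* is a finite measure \(\theta=\lambda Q\) on \(\mathbb M\), with intensity \(\lambda\) and grain distribution \(Q\), such that
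\[
\int |K\oplus b(o,1)|^2\,\theta(dK)<\infty. \tag{1.1}
\]
Let \(\eta\) be the Poisson process of shifted grains, with intensity measure \(\Lambda=\iint\delta_{x+K}\,dx\,\theta(dK)\). Let \(\Phi(x)\) be the number of grains containing \(x\). For a fixed integer \(r\ge1\) we observe
\[
Y=\min(\Phi,r)\quad\text{on }W_n=[0,n]^d,
\]
that is, the sets \(\Xi_k=\{\Phi\ge k\}\), \(1\le k\le r\), within \(W_n\). Put
\[
v(K)=|K|,\qquad \mu=\theta(v),\qquad \gamma(h)=\int|K\cap(K+h)|\,\theta(dK).
\]
The volume fraction of \(\Xi_k\) is \(p_k=e^{-\mu}\sum_{j\ge k}\mu^j/j!\).

An *image* is an upper semicontinuous function \(y:\mathbb R^d\to\{0,\dots,r\}\). Images carry the countably generated \(\sigma\)-algebra induced by the closed sets \(\{y\ge k\}\). We identify a closed set with its indicator and put \(\tau_xy=y(\cdot+x)\).

The superposition \(y\boxplus y'=\min(y+y',r)\) is measurable, commutative and associative. With the induced convolution \(*\), the finite signed measures on images form a commutative Banach algebra. Its unit \(\delta\) is the point mass at the empty image \(0\). The same holds for images on a cube \(B\), and restriction to \(B\) is a homomorphism. Define
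\[
A_B(\nu)=\iint\big(\delta_{(x+K)\cap B}-\delta\big)\,dx\,\nu(dK).
\]
Then \(Y|_B\) has the compound Poisson law \(\exp A_B(\theta)\). Notice that this law has the convolution inverse \(\exp(-A_B(\theta))\). For a bounded function \(T\) of \(Y|_B\), the derivative of its mean in the direction \(\nu\) is
\[
\partial_\nu\mathbb E_\theta T=\big(A_B(\nu)*\exp A_B(\theta)\big)(T). \tag{1.2}
\]

We use the Fock space identity (Last & Penrose, 2017, Chapter 18). For square integrable functions \(T,T'\) of \(\eta\),
\[
\operatorname{Cov}(T,T')=\sum_{k\ge1}\frac1{k!}\int \mathbb E D^kT\;\mathbb E D^kT'\,d\Lambda^k, \tag{1.3}
\]
where \(D^k_{L_1,\dots,L_k}T=\sum_{J\subseteq\{1,\dots,k\}}(-1)^{k-\#J}\,T(\eta+\sum_{j\in J}\delta_{L_j})\).

Suppose that \(T,T'\) depend only on the grains in sets \(\mathcal A,\mathcal A'\) of finite \(\Lambda\)-measure, with \(|T|\le2^{\eta(\mathcal A)}\) and \(|T'|\le2^{\eta(\mathcal A')}\). Then \(\mathbb ED^kT\) vanishes outside \(\mathcal A^k\) and is bounded by \(3^ke^{\Lambda(\mathcal A)}\). Hence
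\[
|\operatorname{Cov}(T,T')|\le e^{\Lambda(\mathcal A)+\Lambda(\mathcal A')}\big(e^{9\Lambda(\mathcal A\cap\mathcal A')}-1\big). \tag{1.4}
\]
By (1.1), the \(\Lambda\)-measure of the grains hitting both \(B\) and \(B+x\) is integrable in \(x\).

## 2 Motivation and earlier work

Böhm, Heinrich, & Schmidt (2004) test a hypothesis on \(p=(p_1,\dots,p_r)^\top\) from one grayscale image. They use the empirical volume fractions \(\hat p_{n,k}=|\Xi_k\cap W_n|/|W_n|\) and a consistent estimator of their asymptotic covariance matrix \(\Sigma_r\). The field \(Y\) is their main example. The image contains much more than these \(r\) numbers, but the grain distribution is an infinite-dimensional nuisance parameter. We ask whether the rest of the image can improve the inference, and how far.

Let \(U_n(c)\) be the set of parameters \(\theta'\) on \(\mathbb M\) that satisfy \(\|\theta'-\theta\|\le c|W_n|^{-1/2}\) and agree with \(\theta\) on the grains of diameter larger than \(c\). Such a \(\theta'\) may charge shapes that \(\theta\) does not. The local asymptotic minimax risk for a real functional \(\psi\) is
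\[
R(\theta,\psi)=\sup_{c>0}\,\liminf_{n\to\infty}\,\inf_{T}\,\sup_{\theta'\in U_n(c)}|W_n|\,\mathbb E_{\theta'}\big(T-\psi(\theta')\big)^2, \tag{2.1}
\]
where \(T\) runs through all functions of \(Y|_{W_n}\).

For a bounded function \(T\) of the image in a fixed cube, let \(\overline T\) be the average of \(T(\tau_xY)\) over a box \(V_n\) on which it is observable, with \(|V_n\triangle W_n|=o(|W_n|)\). By (1.4) and dominated convergence, any \(\theta_n\in U_n(c)\) satisfy
\[
|W_n|\operatorname{Cov}_{\theta_n}(\overline T,\overline{T'})\longrightarrow\int\operatorname{Cov}_\theta\big(T(Y),T'(\tau_xY)\big)\,dx. \tag{2.2}
\]
Thus \(R(\theta,a^\top p)\le a^\top\Sigma_ra\) for \(a\in\mathbb R^r\). We call \(a^\top\hat p_n\) *efficient at \(\theta\)* if equality holds.

Limit theorems for empirical volume fractions were proved by Mase (1982), Heinrich (2005), and Biermé, Durieu, & Surgailis (2025). For general grains, the empirical capacity functional yields estimators of mean dilation volumes; see Molchanov (1997). Estimators of the intensity and the grain distribution were studied for convex grains by Molchanov & Stoyan (1994), and for balls by Hug, Last, Pawlas, & Weil (2014). Van Lieshout & van Zwet (2001) compute the maximum likelihood estimator of the intensity for discs. We know of no published efficiency bound for an unknown grain distribution. The closest analogue of our criterion in Section 5 is the description of efficient empirical estimators for lattice Gibbs fields by Greenwood & Wefelmeyer (1999).

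For bounded classes, Section 3 constructs estimators of \(\theta(f)\) with rate \(|W_n|^{-1/2}\) for every bounded \(f\), and Section 4 evaluates and attains (2.1). Sections 5 and 6 return to the volume fractions.

## 3 Estimation of the grain distribution

A *local function* is a bounded measurable function \(F\) of \(y|_B\), for some cube \(B\), with \(F(0)=0\). For images with compact support put
\[
\dot F(y)=\int F(\tau_xy)\,dx.
\]
We call \(F\) an *extension* of \(f:\mathbb M\to\mathbb R\) if \(\dot F=f\) on \(\mathbb M\). This condition does not involve \(\theta\), and it implies \(\theta(f)=A_B(\theta)(F)\).

There is a canonical way to obtain extensions. Given \(D\) and a bounded Borel function \(g\) on \(\mathcal K_o\), take \(B=[-D-2,D+2]^d\). Put \(F_g(y)=g([L])\) if \(y|_B\) is the indicator of a nonempty set \(L\) of diameter at most \(D\) whose smallest point lies in \([0,1]^d\). Otherwise put \(F_g(y)=0\). Suppose that such an \(L\) equals \((x+K)\cap B\), where \(K\) is connected or has diameter at most \(D\). Then \(L=x+K\). For these \(K\) we therefore have
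\[
\dot F_g(K)=g(K)\,\mathbb 1\{\operatorname{diam}K\le D\}. \tag{3.1}
\]
Functions \(g\) given only on \(\mathbb M\) are continued by zero.

For a local function \(F\) define
\[
T_F(y)=\int F(y\boxplus y')\,\exp(-A_B(\theta))(dy').
\]
This is the unique bounded function of \(y|_B\) with \(\mathbb E_\theta T_F(Y\boxplus y)=F(y)\) for all \(y\). It has mean zero and does not depend on the choice of \(B\). The *energy* of \(F\) is
\[
\mathcal E_\theta(F)=\int\mathbb E_\theta\, T_F(Y)T_F(\tau_xY)\,dx.
\]

**Lemma 3.1** *Put \(\Delta^kF(L_1,\dots,L_k)=\sum_J(-1)^{k-\#J}F(\boxplus_{j\in J}L_j)\). Then*
\[
\mathcal E_\theta(F)=\sum_{k\ge1}\frac1{k!}\iint\big(\Delta^k\dot F(K,L_2,\dots,L_k)\big)^2\,\Lambda^{k-1}\big(d(L_2,\dots,L_k)\big)\,\theta(dK). \tag{3.2}
\]
*If \(\mathbb M\) is bounded and \(B\) has side \(s\), then*
\[
\mathcal E_\theta(F)\le(s+D+1)^d\,\mathbb E_\theta T_F^2. \tag{3.3}
\]

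**Proof** We have \(\mathbb ED^kT_F=\Delta^kF\). Apply (1.3) to \(T_F(Y)\) and \(T_F(\tau_xY)\), and integrate over \(x\) and over the position of the first grain. This gives (3.2). Fubini's theorem applies by the bounds leading to (1.4).

For (3.3) put \(u=s+D+1\). The integral of \(T_F(\tau_xY)\) over \([0,ku)^d\) is an integral over \([0,u)^d\) of sums of \(k^d\) independent centered terms. Its \(L^2\)-norm is thus at most \(u^dk^{d/2}\|T_F\|_2\). Square, divide by \((ku)^d\), and let \(k\to\infty\). \(\square\)

**Theorem 3.1** *Let \(\mathbb M\) be bounded, let \(f\) be a bounded Borel function on \(\mathbb M\), and let \(F\) be an extension of \(f\). There are estimators \(\hat\theta_{n,F}\), not depending on \(\theta\), such that for each \(\lambda_0\), uniformly in \(\|\theta\|\le\lambda_0\),*
\[
\mathbb E_\theta\big(\hat\theta_{n,F}-\theta(f)-\overline{T_F}\big)^2=O(|W_n|^{-4/3}). \tag{3.4}
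\]
*With the same uniformity, \(|W_n|^{1/2}(\hat\theta_{n,F}-\theta(f))\) has mean square \(\mathcal E_\theta(F)+o(1)\), and its bounded Lipschitz distance from \(N(0,\mathcal E_\theta(F))\) tends to zero.*

The task is to estimate a convolution logarithm, as in the decompounding of Poisson sums by Buchmann & Grübel (2003). Here the logarithmic series need not converge, and empirical laws need not converge in total variation. We use Newton's method in a weaker norm, which is modelled on the domination theorem of Pietsch (1967).

For a random finite signed measure \(Z\), let \(\|Z\|_*\) be the infimum of all \(\varepsilon\) for which some deterministic probability measure \(\rho\) satisfies
\[
\mathbb E\,Z(H)^2\le\varepsilon^2\rho(H^2)\quad\text{for all bounded measurable }H.
\]
It has the following properties.

(i) The triangle inequality holds, and \(\|Z\|_*\le\|Z\|\) for deterministic \(Z\).

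(ii) Applying a deterministic signed kernel of total variation at most \(C\) increases \(\|Z\|_*\) by at most the factor \(C\).

(iii) If \(Z,Z'\) are independent, then \(\|Z*Z'\|_*\le\|Z\|_*\|Z'\|_*\).

(iv) The centered empirical measure of \(N\) independent copies has norm at most \(N^{-1/2}\).

Properties (i) and (ii) follow from the Cauchy–Schwarz inequality, where for a sum one takes \(\rho\) proportional to \(\varepsilon_1\rho_1+\varepsilon_2\rho_2\). Property (iv) is the usual variance bound. For (iii), conditioning on \(Z'\) gives
\[
\mathbb E\,(Z*Z')(H)^2\le\varepsilon^2\int\mathbb E\,Z'\big(H(y\boxplus\cdot)\big)^2\rho(dy)\le(\varepsilon\varepsilon')^2(\rho*\rho')(H^2).
\]

For measures \(\hat A_1,\dots,\hat A_\ell\), let \(M_k(\hat A)\) be the average of their convolution products over all \(k\)-element index sets, with \(M_0=\delta\). Given a further measure \(\hat P\), the *Newton step* is
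\[
\hat A^+=M_1(\hat A)+\hat P*\hat E-\delta,\qquad \hat E=\sum_{k=0}^\ell\frac{(-1)^k}{k!}M_k(\hat A).
\]

**Lemma 3.2** *Let \(A\) be deterministic with \(\|A\|\le a\). Let \(\hat A_1,\dots,\hat A_\ell,\hat P\) be independent, with \(\|\hat A_i-A\|_*\le\varepsilon\le1\) and \(\|\hat P-e^A\|_*\le\zeta\le1\). Then*
\[
\big\|\hat A^+-A-(\hat P-e^A)*e^{-A}\big\|_*\le C_a(\varepsilon^2+\varepsilon\zeta+2^{-\ell}).
\]

**Proof** Put \(Z_i=\hat A_i-A\). Expanding the products gives
\[
\hat E=\sum_{i+j\le\ell}\frac{(-1)^{i+j}}{i!\,j!}\,A^{*i}*M_j(Z),
\]
and \(\|M_j(Z)\|_*\le\varepsilon^j\) by (i) and (iii). The terms with \(j\ge2\) have total norm at most \(e^a\varepsilon^2\). Completing the series for \(j=0,1\) costs at most \(\sum_{k>\ell}(a+1)^k/k!\le2^{-\ell}e^{2a+2}\). Therefore
\[
\hat E=e^{-A}*(\delta-M_1(Z))+Z_0,\qquad\|Z_0\|_*\le C_a(\varepsilon^2+2^{-\ell}).
\]
The terms \(M_1(Z)\) cancel in \(\hat A^+\), and the measure to be bounded equals
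\[
e^A*Z_0+(\hat P-e^A)*(\hat E-e^{-A}).
\]
Now apply (iii). \(\square\)

**Proof of Theorem 3.1** Constants depend only on \(d,D,\lambda_0,F\).

*Step 1: an observable path from \(0\) to \(\theta\).* Let \(C_t=[-t,t]^d\) and \(B_0=C_{2D+2}\). For \(0\le t\le D+1\), let \(\Lambda^{(t)}\) be the restriction of \(\Lambda\) to the grains contained in \(C_t\). Its mass is \(\int\prod_i(2t-w_i(K))^+\,\theta(dK)\), where the \(w_i(K)\) are the widths along the axes. Thus \(\Lambda^{(0)}=0\) and \(\|\Lambda^{(t)}-\Lambda^{(s)}\|\le C|t-s|\).

A grain that hits \(B_0\) and misses \(B_0\setminus C_t\) lies in \(C_t\). Hence, with \(\pi=\mathbb P(Y|_{B_0}=0)\),
\[
\mathbb P\big(Y|_{B_0}\in\cdot\,,\ Y=0\text{ on }B_0\setminus C_t\big)=\pi\exp\Lambda^{(t)}.
\]
Translates of \(B_0\) at mutual distances larger than \(D\) provide independent copies of \(Y|_{B_0}\). Estimate the left side by its empirical version from \(N\) copies, and \(\pi\) by the frequency \(\hat\pi\) in \(N\) further copies. Since \(\pi\) is bounded away from zero, Hoeffding's inequality gives \(\mathbb E(1/\max(\hat\pi,1/N)-1/\pi)^2\le C/N\). The resulting quotient \(\hat P_t\) satisfies
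\[
\|\hat P_t-\exp\Lambda^{(t)}\|_*\le CN^{-1/2}.
\]

*Step 2: a preliminary estimator.* Choose
\[
N=\lceil|W_n|^{2/3}\rceil,\quad\ell=\lceil\log_2|W_n|\rceil,\quad m=\lceil\log_2\ell\rceil,\quad t_j=(D+1)\min(j/m,1).
\]
The estimator at stage \(0\) is the zero measure. At stage \(j\le2m\), apply the Newton step to \(\ell\) independent copies of the estimator of stage \(j-1\) and a fresh \(\hat P_{t_j}\). Let \(e_j\) be the \(\|\cdot\|_*\)-distance of the result from \(\Lambda^{(t_j)}\). As long as the inner bracket below is at most one, Lemma 3.2 gives, with some \(C\ge1\),
\[
e_j\le C\Big(\big(e_{j-1}+Cm^{-1}\mathbb 1\{j\le m\}\big)^2+|W_n|^{-1/3}\Big).
\]
For large \(n\), induction yields \(e_j\le1/(4C)\) for all \(j\). For \(j>m\), the numbers \(x_j=2Ce_j\) satisfy \(x_j\le\max(x_{j-1}^2,\,4C^2|W_n|^{-1/3})\). Since \(x_m\le1/2\) and \(2^{-2^m}\le|W_n|^{-1}\), we obtain \(e_{2m}=O(|W_n|^{-1/3})\).

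Now retain only the indicators of sets \(L\) with \([L]\in\mathbb M\) and smallest point in \([0,1]^d\), and map \(L\) to \([L]\). This kernel takes \(\Lambda^{(D+1)}\) to \(\theta\). By (ii), it takes the last estimator to a measure \(\tilde\theta\) with
\[
\|\tilde\theta-\theta\|_*=O(|W_n|^{-1/3}).
\]
Producing \(\ell\) independent copies \(\tilde\theta_i\) requires at most \(2N\ell^{2m+1}=|W_n|^{2/3+o(1)}\) translates of \(B_0\). For large \(n\) they fit into a slab of \(W_n\) of thickness \(n^{5/6}\) along one face.

*Step 3: a last Newton step.* Let \(F\) depend on the cube \(B\). Let \(V_n\) consist of all \(x\) such that \(x+B\) lies in \(W_n\) at distance larger than \(D\) from the slab. The measure
\[
\hat P=|V_n|^{-1}\int_{V_n}\delta_{(\tau_xY)|_B}\,dx
\]
is independent of the \(\tilde\theta_i\). The finite range of dependence gives \(\|\hat P-\exp A_B(\theta)\|_*\le C|W_n|^{-1/2}\).

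Apply the Newton step to \(\hat A_i=A_B(\tilde\theta_i)\) and \(\hat P\), and put \(\hat\theta_{n,F}=\hat A^+(F)\). With \(A=A_B(\theta)\) we have \(A(F)=\theta(f)\) and \(((\hat P-e^A)*e^{-A})(F)=\overline{T_F}\). Thus (3.4) follows from Lemma 3.2.

Finally, \(T_F\) is uniformly bounded and has a fixed range of dependence. So \(|W_n|^{1/2}\overline{T_F}\) has variance \(\mathcal E_\theta(F)+o(1)\) and \(k\)th cumulant \(O(|W_n|^{1-k/2})\) for \(k\ge3\), uniformly in \(\theta\). This gives the remaining assertions. \(\square\)

## 4 Evaluation of the minimax risk

Different extensions of \(f\) lead to different variances. We now show that no estimator can do better than the infimum of their energies.

**Theorem 4.1** *Let \(\mathbb M\) be any bounded Borel class, let \(f\) be a bounded Borel function on \(\mathbb M\), and let \(\psi(\theta)=\theta(f)\). Then, for every parameter \(\theta\),*
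\[
R(\theta,\psi)=\sigma^2(\theta,f):=\inf\{\mathcal E_\theta(F):F\text{ is an extension of }f\}<\infty. \tag{4.1}
\]
*There are estimators \(\hat\theta_n\) and \(\hat\sigma_n^2\), depending only on \(\mathbb M,r,f\), such that for every \(\theta\), every \(c\) and under any \(\theta_n\in U_n(c)\),*
\[
|W_n|^{1/2}\big(\hat\theta_n-\theta_n(f)\big)\xrightarrow{d}N\big(0,\sigma^2(\theta,f)\big),\qquad\hat\sigma^2_n\xrightarrow{P}\sigma^2(\theta,f), \tag{4.2}
\]
*and \(|W_n|\,\mathbb E_{\theta_n}(\hat\theta_n-\theta_n(f))^2\to\sigma^2(\theta,f)\).*

The next lemma holds for any class. It combines the decrease of Fisher information under convolution (Stam, 1959) with the method of Hodges & Lehmann (1951).

**Lemma 4.1** *Let \(\nu\) be a finite signed measure on a bounded subclass of \(\mathbb M\), and let \(I>0\). Assume that, uniformly over bounded functions \(T\) of \(Y|_{W_n}\),*
\[
(\partial_\nu\mathbb E_\theta T)^2\le(I+o(1))\,|W_n|\operatorname{Var}_\theta T. \tag{4.3}
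\]
*Then (4.3) holds with the same bound at every parameter \(\theta'\ge\theta\). If \(\psi(\theta)=G(\theta(f))\), with \(G\) continuously differentiable and \(f\) integrable for \(\theta\) and \(|\nu|\), then*
\[
R(\theta,\psi)\ge\big(G'(\theta(f))\,\nu(f)\big)^2/I.
\]

**Proof** Let \(Y'\) have parameter \(\theta'-\theta\), and put \(T'(y)=\mathbb ET(y\boxplus Y')\). By (1.2), \(\partial_\nu\mathbb E_{\theta'}T=\partial_\nu\mathbb E_\theta T'\). By Jensen's inequality, \(\operatorname{Var}_\theta T'\le\operatorname{Var}_{\theta'}T\). This proves the first assertion.

For \(c>0\) consider the path
\[
\theta_{n,t}=\theta+|W_n|^{-1/2}(c|\nu|+t\nu),\qquad|t|\le c, \tag{4.4}
\]
where \(|\nu|\) is the variation measure. These parameters dominate \(\theta\) and lie in \(U_n(c')\) for some \(c'\).

Let \(T\) have normalized risk at most \(R_n\) along the path. By projecting onto the range of \(\psi\) on the path, we may assume that \(T\) is bounded. The function \(t\mapsto|W_n|^{1/2}\mathbb E_{\theta_{n,t}}T\) has derivative at most \(((I+o(1))R_n)^{1/2}\) in modulus. It stays within \(R_n^{1/2}\) of \(|W_n|^{1/2}\psi(\theta_{n,t})\), whose derivative tends uniformly to \(G'(\theta(f))\nu(f)\). Comparing the increments over \([-c,c]\) gives
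\[
|G'(\theta(f))\nu(f)|-o(1)\le R_n^{1/2}\big((I+o(1))^{1/2}+1/c\big).
\]
Let \(n\to\infty\) and then \(c\to\infty\). \(\square\)

**Proof of Theorem 4.1** By (3.1), \(F_f\) is an extension of \(f\), so \(\sigma^2=\sigma^2(\theta,f)\) is finite. We use the following consequence of (3.3) and dominated convergence.

(C) If \(F_j\to0\) boundedly and pointwise on a fixed cube, then \(\mathcal E_\theta(F_j)\to0\), and \(\dot F_j\to0\) boundedly and pointwise on \(\mathbb M\).

*Lower bound.* Assume \(\sigma>0\). Complete the local functions, modulo those of energy zero, to a Hilbert space with squared norm \(\mathcal E_\theta\). Let \(F^*\) be the element of least norm in the closure of the affine set of extensions of \(f\). Then \(F^*\) has norm \(\sigma\) and is orthogonal to every extension of \(0\).

For Borel sets \(\mathbb G\subseteq\mathbb M\) put
\[
\nu(\mathbb G)=\langle F^*,F_{\mathbb 1_{\mathbb G}}\rangle.
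\]
By (C), \(\nu\) is countably additive. It is thus a finite signed measure, and \(\nu(g)=\langle F^*,F_g\rangle\) for bounded \(g\).

If \(F\) is local and \(g=\dot F|_{\mathbb M}\), then \(F-F_g\) is an extension of \(0\). Hence \(\langle F^*,F\rangle=\nu(\dot F)\) for every local \(F\). The Cauchy–Schwarz inequality, and approximation of \(F^*\) by extensions of \(f\), now give
\[
\nu(\dot F)^2\le\sigma^2\mathcal E_\theta(F),\qquad\nu(f)=\sigma^2. \tag{4.5}
\]

Given a bounded function \(T\) of \(Y|_{W_n}\), take \(F(y)=\mathbb E_\theta T(Y\boxplus y)-\mathbb E_\theta T\). Then \(T_F=T-\mathbb E_\theta T\) and \(\nu(\dot F)=\partial_\nu\mathbb E_\theta T\). By (4.5) and (3.3),
\[
(\partial_\nu\mathbb E_\theta T)^2\le\sigma^2(n+D+1)^d\operatorname{Var}_\theta T. \tag{4.6}
\]
Lemma 4.1 with \(I=\sigma^2\) yields \(R(\theta,\psi)\ge\sigma^2\).

*A countable family of extensions.* For a local function \(F\) put \(\Pi F=F+F_g\), where \(g=f-\dot F\) on \(\mathbb M\). Then \(\Pi F\) is an extension of \(f\), and \(\Pi\) fixes every extension.

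For each cube \([-k,k]^d\) choose a countable generating algebra of sets of images that contains \(\{0\}\). Consider the simple functions over these algebras that have rational values and vanish at \(0\). Enumerate their images under \(\Pi\) as \(F^{(1)},F^{(2)},\dots\). By (C) and the monotone class theorem, this sequence is dense among all extensions for every \(\theta\). Thus
\[
\inf_i\mathcal E_\theta(F^{(i)})=\sigma^2(\theta,f)\quad\text{for all }\theta. \tag{4.7}
\]

*Selection.* We split the sample, in the manner of Bickel (1982). Place in \(W_n\) one main cube of side \(n-o(n)\) and \(\lfloor n^{1/3}\rfloor\) cubes of side \(\lfloor n^{1/3}\rfloor\), at mutual distances larger than \(D\). Compute the estimator of Theorem 3.1 for \(F^{(i)}\) in each cube. Let \(\hat\theta^{(i)}\) be its value in the main cube. Let \(\hat s_i^2\) be the sample variance of its values in the small cubes, multiplied by the volume of one such cube. By (3.4) and the bounded fourth moments of the normalized linear terms, \(\hat s_i^2\to\mathcal E_\theta(F^{(i)})\) in probability, uniformly in \(\|\theta\|\le\lambda_0\).

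Fix \(J\), and let \(K_J\) bound \(1+\mathcal E_\theta(F^{(i)})\) for \(i\le J\) and \(\|\theta\|\le J\). For all large \(n\), and all such \(i\) and \(\theta\), the following statements hold.

- The two errors \(o(1)\) of Theorem 3.1 are at most \(1/J\) for \(|W_n|^{1/2}(\hat\theta^{(i)}-\theta(f))\).
- We have \(\mathbb P_\theta\big(\max_{i\le J}|\hat s_i^2-\mathcal E_\theta(F^{(i)})|>1/J\big)\le1/(JK_J)\).
- We have \(|\mathcal E_{\theta'}(F^{(i)})-\mathcal E_\theta(F^{(i)})|\le1/J\) whenever \(\|\theta'-\theta\|\le J|W_n|^{-1/2}\). Indeed, (3.2) is locally Lipschitz in \(\theta\), uniformly on bounded sets.

Choose a deterministic sequence \(J_n\to\infty\) so slowly that these statements hold with \(J=J_n\) for large \(n\). Let \(\hat\imath\) minimize \(\hat s_i^2\) over \(i\le J_n\), and put \(\hat\theta_n=\hat\theta^{(\hat\imath)}\) and \(\hat\sigma_n^2=\hat s^2_{\hat\imath}\).

Under \(\theta_n\), the last two statements and (4.7) show that \(\hat\sigma_n^2\to\sigma^2\) in probability and \(\mathcal E_{\theta_n}(F^{(\hat\imath)})\to\sigma^2\) in mean. The index \(\hat\imath\) is independent of the image in the main cube. Conditioning on it and using the first statement, we obtain (4.2) and the convergence of the risk. In particular \(R(\theta,\psi)\le\sigma^2\). \(\square\)

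**Remarks**

1. The first term of (3.2) equals \(\theta(f^2)\) for every extension. This is the variance one would have if all grains were visible. The other terms are the cost of overlap, and (4.1) minimizes it over the values that \(\dot F\) assigns to superpositions.

2. For \(r=1\) and additive \(\dot F\), one has \(\Delta^k\dot F=\pm\dot F(L_1\cap\dots\cap L_k)\). Then (3.2) takes the form of the variance series of Hug, Last, & Schulte (2016).

3. Describing efficiency by a projection is classical; see Bickel, Klaassen, Ritov, & Wellner (1993). Here the canonical extension (3.1) turns the projection into a measure on \(\mathbb M\), along which the parameter can actually be moved.

4. The construction assumes exact observation of the image and is not designed for fast computation. We do not prove (4.1) for unbounded classes.

## 5 Efficiency of the empirical volume fractions

In this section the grains may be unbounded. Let \(\Lambda_x\) be the restriction of \(\Lambda\) to the grains containing \(x\); it has mass \(\mu\). Define a finite signed measure on \(\mathcal K_o\) by
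\[
\nu_\theta=\sum_{k\ge1}\frac{(-1)^{k+1}}{k!}\int\delta_{[L_1\cup\dots\cup L_k]}\;\Lambda_o^k\big(d(L_1,\dots,L_k)\big). \tag{5.1}
\]

**Theorem 5.1** *Let \(\theta\) be a parameter on \(\mathbb M\) with \(\mu>0\).*

(a) *Let \(r=1\). If \(\nu_\theta\) is concentrated on \(\mathbb M\), then \(\hat p_{n,1}\) is efficient at \(\theta\).*

(b) *Let \(r=1\) and let \(\mathbb M\) be bounded or connected. Then the condition in (a) is also necessary.*

(c) *Let \(r\ge2\) and let \(\mathbb M\) be bounded or connected. Then \(R(\theta,a^\top p)<a^\top\Sigma_ra\) for every \(a\ne0\). In particular, \(\Sigma_r\) is positive definite.*

**Proof** (a) Let \(\nu^w\) be the restriction of \(\nu_\theta\) to the sets of diameter at most \(w\). Put
\[
\xi_w(x)=\sum_J(-1)^{\#J+1}\,\mathbb 1\Big\{\operatorname{diam}\bigcup_{L\in J}L\le w\Big\},
\]
where \(J\) runs through the nonempty sets of grains of \(\eta\) containing \(x\). For a bounded function \(T\) of \(Y|_{W_n}\), the multivariate Mecke formula shows that \(\operatorname{Cov}(T,\xi_w(x))\) equals
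\[
\sum_{k\ge1}\frac{(-1)^{k+1}}{k!}\int\mathbb 1\Big\{\operatorname{diam}\bigcup_iL_i\le w\Big\}\Big(\mathbb ET\Big(\Xi_1\cup\bigcup_iL_i\Big)-\mathbb ET\Big)\,d\Lambda_x^k.
\]
This vanishes if \(x\) is farther than \(w\) from \(W_n\). Integration over \(x\) gives
\[
\partial_{\nu^w}\mathbb E_\theta T=\operatorname{Cov}\Big(T,\int_{[-w,n+w]^d}\xi_w(x)\,dx\Big).
\]
Thus (4.3) holds for \(\nu^w\) with \(I_w=\int\operatorname{Cov}(\xi_w(o),\xi_w(h))\,dh\).

We have \(|\xi_w(x)|\le2^{\Phi(x)}\), and inclusion–exclusion gives \(\xi_w(x)\to\mathbb 1_{\Xi_1}(x)\) as \(w\to\infty\). By (1.4), the covariances are bounded by \(C\gamma(h)\), and \(\int\gamma=\theta(v^2)<\infty\). Therefore
\[
I_w\longrightarrow\Sigma_1=e^{-2\mu}\int(e^{\gamma(h)}-1)\,dh>0.
\]
Moreover, \(|\nu_\theta|(v)\le e^\mu\theta(v^2)<\infty\). The tuples in (5.1) whose union contains \(h\) have mass \(\mu^k-(\mu-\gamma(h))^k\). Hence
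\[
\nu^w(v)\longrightarrow\nu_\theta(v)=\int\big(e^{\gamma(h)-\mu}-e^{-\mu}\big)\,dh=e^\mu\Sigma_1.
\]
Lemma 4.1 with \(G(z)=1-e^{-z}\) now gives \(R(\theta,p_1)\ge\Sigma_1\).

*A criterion for (b) and (c).* Given \(a\ne0\), put \(\varphi(j)=\sum_{k\le\min(j,r)}a_k\) and
\[
G(z)=e^{-z}\sum_{j\ge0}\varphi(j)z^j/j!.
\]
Then \(a^\top p=G(\mu)\), and \(a^\top\hat p_n\) is the average of \(\varphi(\Phi(x))\) over \(W_n\).

Let \(P\) be the law of \(Y\), and let \(P'\) be the law of the image formed by the grains missing \(x\). Then \(P=e^{-\mu}P'*\exp\Lambda_x\). The law of \(Y\) weighted by \(\varphi(\Phi(x))\) is therefore
\[
e^{-\mu}P'*\sum_j\varphi(j)\Lambda_x^{*j}/j!=P*G(\Lambda_x).
\]
For every local function \(F\) this yields
\[
\int\operatorname{Cov}\big(T_F(Y),\varphi(\Phi(x))\big)\,dx=\int G(\Lambda_x)(F)\,dx. \tag{5.2}
\]

Suppose that \(F\) is an extension of \(0\) and that (5.2) is nonzero. Keeping \(T_F\) fixed at \(\theta\), we have for \(\theta'\in U_n(c)\)
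\[
\mathbb E_{\theta'}T_F=\big(\exp A_B(\theta'-\theta)\big)(F)=(\theta'-\theta)(\dot F)+O(|W_n|^{-1})=O(|W_n|^{-1}).
\]
So \(a^\top\hat p_n-\varepsilon\overline{T_F}\) has negligible bias. By (2.2), its limiting risk is smaller than \(a^\top\Sigma_ra\) for small \(\varepsilon\) of the right sign, and this limit does not depend on \(c\). It remains to find such an \(F\).

(b) Here \(G(z)=1-e^{-z}\), and (5.2) equals \(\nu_\theta(\dot F)\). If \(\nu_\theta\) is not concentrated on \(\mathbb M\), there is a bounded Borel class \(\mathbb G\), disjoint from \(\mathbb M\), with \(\nu_\theta(\mathbb G)\ne0\). The unions in (5.1) are connected if \(\mathbb M\) is connected, and have diameter at most \(2D\) if \(\mathbb M\) is bounded. Use (3.1) with \(g=\mathbb 1_{\mathbb G}\) and a sufficiently large diameter bound. Then \(\dot F_g=0\) on \(\mathbb M\), and \(\nu_\theta(\dot F_g)=\nu_\theta(\mathbb G)\ne0\).

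(c) The entire function \(G\) is nonconstant and bounded on \([0,\infty)\), so it is not affine. Hence \(G''\) has no zero in some interval \((0,\varepsilon_0)\).

The \(\Lambda\)-measure of the grains of positive volume contained in \(C_t=[-t,t]^d\) is continuous in \(t\). It vanishes at \(0\) and is positive for large \(t\). Choose \(t\) so that it lies in \((0,\varepsilon_0)\). Since \(\mathbb M\) is bounded or connected, there is a larger cube \(B\) such that every grain hitting \(C_t\) and missing \(B\setminus C_t\) lies in \(C_t\). Put
\[
F(y)=\mathbb 1\{y=0\text{ on }B\setminus C_t\}\;|\{y\ge2\}\cap C_t|.
\]
A single grain covers no point twice, so \(F\) is an extension of \(0\).

For \(z\in C_t\), consider the grains that contain \(x\) and miss \(B\setminus C_t\). Let \(\beta(x,z)\) be the \(\Lambda\)-measure of those containing \(z\), and \(\alpha(x,z)\) that of the others. Then
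\[
\Lambda_x^{*k}(F)=\int_{C_t}\big((\alpha+\beta)^k-\alpha^k-k\beta\alpha^{k-1}\big)\,dz,
\]
so (5.2) equals
\[
\int_{\mathbb R^d}\int_{C_t}\big(G(\alpha+\beta)-G(\alpha)-\beta G'(\alpha)\big)\,dz\,dx.
\]
For \(x\notin C_t\) we have \(\beta=0\), and for \(x\in C_t\) we have \(\alpha+\beta<\varepsilon_0\). By Taylor's formula the integrand has one strict sign wherever \(\beta>0\). Finally, \(\iint\beta\,dz\,dx=\int\mathbb 1\{L\subseteq C_t\}|L|^2\,\Lambda(dL)>0\). Thus (5.2) is nonzero. \(\square\)

**Corollary 5.2** *Let \(r=1\) and \(\mu>0\). The empirical volume fraction is efficient at every parameter if \(\mathbb M\) is the class of all compact sets or of all connected compact sets. It is efficient at no parameter if \(d\ge2\) and \(\mathbb M\) consists of convex sets.*

**Proof** The first two classes contain all the unions in (5.1).

For convex grains take \(F(y)=\mathbb 1\{y(-u)=y(u)=1,\ y(o)=0\}\), which is an extension of \(0\). Let \(\alpha(x)\) be the \(\Lambda\)-measure of the grains that contain \(x\) and miss \(o\). Let \(\beta_\pm(x)\) be the measure of those among them that contain \(\pm u\). By convexity these two subfamilies are disjoint. Inclusion–exclusion gives
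\[
\nu_\theta(\dot F)=-\int e^{-\alpha(x)}\big(e^{\beta_+(x)}-1\big)\big(e^{\beta_-(x)}-1\big)\,dx.
\]
It suffices to choose \(u\) so that \(\beta_+\beta_->0\) on a nonempty open set.

Take \(K\) with interior points in the support of \(\theta\). The outer normals at its regular boundary points span \(\mathbb R^d\), so two of them, \(n_+\) and \(n_-\), are linearly independent. Choose \(u\) and \(x\) with
\[
\langle n_+,u\rangle<0<\langle n_-,u\rangle,\qquad\langle n_\pm,x\rangle<0.
\]
Translate \(K\) so that the regular point with normal \(n_\pm\) lies at \(o\). After \(u\) and \(x\) are scaled down, this translate contains \(\pm u\) and \(x\) in its interior. A small further shift along \(-n_\pm\) preserves this and excludes \(o\). These properties persist under small changes of \(x\), the shift and the convex set \(K\). Hence \(\beta_\pm>0\) near \(x\). \(\square\)

**Remarks**

1. The reason for (a) is that a binary image cannot distinguish several overlapping grains from one grain shaped like their union. If the class admits these unions as grains, the covered volume is itself the score of a perturbation of \(\theta\).

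2. The improved estimators in the proofs of (b) and (c) depend on \(\theta\), which (2.1) allows. For bounded classes, Theorem 4.1 gives an estimator that does not.

## 6 Asymptotic test and confidence intervals

Let \(\mathbb M\) be bounded. Every \(p_k\) is a strictly increasing function of \(\mu\). A hypothesis \(p=p^0\) that is compatible with the model therefore amounts to \(\mu=\mu^0\). Let \(\hat\mu_n\) and \(\hat\sigma_n^2\) be the estimators of Theorem 4.1 for \(f=v\). We reject the hypothesis for large values of
\[
X_n=|W_n|(\hat\mu_n-\mu^0)^2/\hat\sigma_n^2.
\]

**Theorem 6.1** *Let \(\mathbb M\) be bounded, \(\theta(v)=\mu^0>0\), and \(\sigma^2=\sigma^2(\theta,v)\).*

(a) *Let \(\theta_n\in U_n(c)\) and \(|W_n|^{1/2}(\theta_n(v)-\mu^0)\to h\). Then \(X_n\) converges in distribution to the noncentral law \(\chi_1^2(h^2/\sigma^2)\). For \(r\ge2\), the statistic \(|W_n|(\hat p_n-p^0)^\top\Sigma_r^{-1}(\hat p_n-p^0)\) converges to \(\chi^2_r(\kappa h^2)\), where \(\kappa<1/\sigma^2\).*

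(b) *For all estimators \(T_n\) and all \(\omega>0\),*
\[
\inf_c\,\limsup_{n\to\infty}\,\inf_{\theta'\in U_n(c)}\mathbb P_{\theta'}\big(|W_n|^{1/2}|T_n-\theta'(v)|\le\omega\big)\le\mathbb P\big(|N(0,\sigma^2)|\le\omega\big),
\]
*with equality for \(T_n=\hat\mu_n\).*

**Proof** (a) We have \(\sigma^2\ge\theta(v^2)>0\), so the first limit follows from (4.2). The cumulant argument of Section 3 gives the second, with \(\kappa=\dot p^\top\Sigma_r^{-1}\dot p>0\) and \(\dot p=dp/d\mu\). For \(a=\Sigma_r^{-1}\dot p\), inequality (4.6), Lemma 4.1 and Theorem 5.1(c) give
\[
\kappa^2\sigma^2\le R(\theta,a^\top p)<a^\top\Sigma_ra=\kappa.
\]

(b) Take \(\nu\) from (4.5) with \(f=v\), and write \(\mathbb E_t\) for expectation along the path (4.4). By (4.6), Lemma 4.1 and the Riesz theorem, there are centered variables \(S_t\) with \(\mathbb E_tS_t^2\le\sigma^2+o(1)\) and \(\frac d{dt}\mathbb E_tT=\mathbb E_tS_tT\) for all bounded statistics \(T\).

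For an extension \(F\) of \(v\), put \(Z=|W_n|^{1/2}\overline{T_F}-c|\nu|(v)\), with \(T_F\) taken at \(\theta\). Uniformly in \(|t|\le c\),
\[
\mathbb E_tZ\to t\sigma^2,\qquad\tfrac d{dt}\mathbb E_tZ\to\sigma^2,\qquad\operatorname{Var}_tZ\to\mathcal E_\theta(F).
\]
It follows that \(\mathbb E_t(S_t-Z+t\sigma^2)^2\le\mathcal E_\theta(F)-\sigma^2+o(1)\). Also, \(Z\) is asymptotically normal. Its exponential moments converge too, by Hoeffding's inequality applied to finitely many sums of independent terms.

Let \(F\) run slowly through a minimizing sequence. We obtain statistics \(Z_n\), each of them bounded, such that \(Z_n\xrightarrow{d}N(0,\sigma^2)\) at \(t=0\) and, uniformly in \(t\),
\[
\mathbb E_t(S_t-Z_n+t\sigma^2)^2\to0,\qquad\mathbb E_te^{4c|Z_n|}=O(1).
\]

For \(|T|\le1\) and \(|s|\le c\), put \(H_t=T\exp\{(s-t)Z_n-(s^2-t^2)\sigma^2/2\}\). Then
\[
\tfrac d{dt}\mathbb E_tH_t=\mathbb E_t\big[(S_t-Z_n+t\sigma^2)H_t\big]\to0
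\]
uniformly. Integration from \(0\) to \(s\) gives, uniformly in \(T\) and \(s\),
\[
\mathbb E_sT=\mathbb E_0\big[T\,e^{sZ_n-s^2\sigma^2/2}\big]+o(1).
\]
Along the path, \(|W_n|^{1/2}(\theta_{n,s}(v)-\theta_{n,0}(v))=s\sigma^2\). The coverage probability of any estimator, averaged over \(s\in[-c,c]\), is thus at most
\[
\mathbb E_0\sup_{u\in\mathbb R}\frac1{2c}\int_{-c}^c\mathbb 1\{|s\sigma^2-u|\le\omega\}\,e^{sZ_n-s^2\sigma^2/2}\,ds+o(1).
\]
This converges to the Bayes coverage for the uniform prior in the normal location model \(N(s\sigma^2,\sigma^2)\). As \(c\to\infty\), the latter tends to \(\mathbb P(|N(0,\sigma^2)|\le\omega)\). Equality for \(\hat\mu_n\) follows from (4.2). \(\square\)

The second limit in (a) is unchanged if \(\Sigma_r\) is replaced by a consistent estimator. At a fixed level, the power of a \(\chi^2\)-test increases with the noncentrality and decreases with the degrees of freedom (Das Gupta & Perlman, 1974). For bounded classes and \(r\ge2\), the test based on \(X_n\) thus has strictly larger limiting power than that of Böhm, Heinrich, & Schmidt (2004) whenever \(h\ne0\).

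## 7 Examples

In both examples \(r=1\).

*A known bound on the diameter.* Let \(\mathbb M\) consist of all compact sets of diameter at most \(D\). Let \(\theta\) be concentrated on balls, and let \(D_0\in(0,D]\) be the essential supremum of their diameters. Then \(\hat p_{n,1}\) is efficient at \(\theta\) if and only if \(D\ge2D_0\).

Indeed, the unions in (5.1) have diameter at most \(2D_0\), which gives sufficiency. If \(D<2D_0\), choose \(h\) of length strictly between \(D\) and \(2D_0\). Then \(F(y)=y(o)y(h)\) is an extension of \(0\), and
\[
\nu_\theta(\dot F)=-e^{-\mu}\int\big(e^{\gamma(x)}-1\big)\big(e^{\gamma(x-h)}-1\big)\,dx<0.
\]

*Congruent balls.* Let \(d\ge2\), and let \(\mathbb M\) consist of one ball \(K\) of volume \(v_0\). The extension \(F(y)=y(o)\) of \(v\) corresponds to the estimator \(-\log(1-\hat p_{n,1})\). As \(\lambda\to0\), its energy is
\[
\lambda v_0^2+\frac{\lambda^2}2\int|K\cap(K+h)|^2\,dh+O(\lambda^3).
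\]
For another extension, count the translates of \(K\) with center in \([0,1)^d\) whose sphere has a relatively open piece in \(\partial\{y=1\}\). Let \(F\) be \(v_0\) times this number, truncated at \(d+1\).

A sphere is not covered by \(d\) other balls of the same radius, by the Lusternik–Schnirelmann theorem. So \(\dot F\) equals \(kv_0\) on unions of \(k\le d+1\) distinct balls, and the terms \(2\le k\le d+1\) of (3.2) vanish. Hence
\[
\sigma^2(\theta,v)=\lambda v_0^2+O(\lambda^{d+2}).
\]
For discs, overlap thus adds a variance of order \(\lambda^2\) to the estimator based on the covered area, but only \(O(\lambda^4)\) to the efficient one.
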